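\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\trans}[1]{#1^{\mathsf{T}}}

\begin{document}
\title{Convex Projection as Multi-Objective Optimization\\ without Loss of Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
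\maketitle

\begin{abstract}
The projection of a convex set onto $\R^m$ can be approximated by solving a multi-objective convex problem with $m+1$ objectives. Kov\'a\v{c}ov\'a and Rudloff found the sharp multipliers by which the tolerance grows when an approximate solution of one problem is used for the other. Their product ranges from $2m-1$ to $m^2$, depending on the $p$-norm. We remove both this loss and the additional objective. For every norm and every $m\ge2$, we assign to a bounded convex projection an explicit bounded problem with $m$ objectives whose upper image reproduces the Hausdorff error exactly. Every finite $\epsilon$-solution of it gives a finite $\epsilon$-solution of the projection. In the other direction, a finite $\epsilon$-solution of the projection gives a finite $\epsilon'$-infimizer for every $\epsilon'>\epsilon$, and for $\epsilon'=\epsilon$ if the norm is polyhedral.

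Among problems with bounded image, $m$ objectives are necessary, even if arbitrary constant multipliers are allowed. The auxiliary variables of the construction are necessary too: without them at least $m+1$ objectives are needed, and with $m+1$ objectives the product of the multipliers is at least $m$. Self-bounded projections are treated with $m+1$ objectives and both multipliers equal to one. Finally, an arbitrary convex projection is reduced to a bounded problem with $m$ objectives, with dimension-free bounds on the homogeneous error.
\end{abstract}

\section{Introduction}

Convex sets are often known only as shadows of sets of higher dimension. This is the case for reachable sets of control systems~\cite{SZC18} and for the sets that occur in multivariate dynamic programming, see~\cite{KR22}. Given a convex set $S\subseteq\R^n\times\R^m$, one then faces the \emph{convex projection}
\begin{align}\label{CP}\tag{CP}
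\text{compute } Y=\{y\in\R^m \mid \exists x\in\R^n:\ (x,y)\in S\}.
\end{align}
One way to approximate $Y$ is to hand the task to a solver for multi-objective convex problems, such as those of~\cite{LRU14,DLSW21}. This paper determines how many objectives such a reduction needs and how much accuracy it has to lose.

We first recall what is known. For polyhedral $S$, L\"ohne and Wei\ss ing~\cite{LW16} proved that~\eqref{CP} is equivalent to
\begin{align}\label{old}
\min\begin{pmatrix}y\\-\trans{\one}y\end{pmatrix}\text{ with respect to }\le_{\R^{m+1}_+}\text{ subject to }(x,y)\in S.
\end{align}
Shao, Zhao and Cong~\cite{SZC18} applied~\eqref{old} to convex bodies. The work closest to ours is that of Kov\'a\v{c}ov\'a and Rudloff~\cite[Theorems 3.10 and 3.11]{KR22}. For bounded and self-bounded problems under a $p$-norm, they showed that a finite $\epsilon$-solution of~\eqref{CP} is a finite $\underline\kappa\epsilon$-solution of~\eqref{old}, and that a finite $\epsilon$-solution of~\eqref{old} is a finite $\overline\kappa\epsilon$-solution of~\eqref{CP}. The multipliers
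\[
\underline\kappa=m^{\frac{p-1}{p}}(m+1)^{\frac1p},\qquad
\overline\kappa=\Big(\frac{m^p+m-1}{m+1}\Big)^{\frac1p}
\]
are sharp for~\eqref{old}. L\"ohne, Zhao and Shao~\cite{LZS21} independently obtained tight Euclidean bounds for Benson-type algorithms applied to~\eqref{old}. If $Y$ is unbounded, then so is~\eqref{old}. The later paper~\cite{KR23} handles unbounded sets and avoids the additional dimension, but it does so by solving~\eqref{CP} directly, without a multi-objective problem.

Rescaling the objective trades one multiplier against the other, so the loss of a reduction is measured by their product. We show that this loss is a feature of~\eqref{old} and can be avoided altogether.
\begin{enumerate}
\item For a bounded projection and any norm, there is an explicit bounded problem with $m$ objectives whose upper image depends isometrically on $Y$ (Theorem~\ref{thm_iso}). Approximate solutions pass to the projection with multiplier one. They pass back, as approximate infimizers, with any multiplier larger than one, and with multiplier one for polyhedral norms (Theorem~\ref{thm_main}). A variant also preserves the number of points up to a constant factor (Theorem~\ref{thm_linear}).
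\item The number $m$ is optimal among problems with bounded image (Theorem~\ref{thm_number}). For $m+1$ objectives and no auxiliary variables, we determine the best product for all $p$-norms up to a factor $\sqrt2$, and exactly for $p=2$ (Theorem~\ref{thm_noaux}).
\item For self-bounded projections, both multipliers can be made equal to one with $m+1$ objectives (Theorem~\ref{thm_self}).
\item Every convex projection reduces to a bounded problem with $m$ objectives, if the error is measured by homogenization as in~\cite{DL23,DKL26}. The multipliers do not depend on $m$ (Theorem~\ref{thm_hom}).
\end{enumerate}
Table~\ref{tab} compares the results for bounded problems. All statements concern the relation between the two problem classes; we make no claim about running times.

\begin{table}[ht]
\centering\small
\caption{\label{tab}Product of the two multipliers for bounded projections.}
\begin{tabular}{lcccc}
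\hline\hline
& objectives & $p=1$ & $p=2$ & $p=\infty$\\ \hline
\cite{KR22} & $m+1$ & $2m-1$ & $\sqrt{m(m^2+m-1)}$ & $m^2$\\
Theorem~\ref{thm_noaux} & $m+1$ & $\le\sqrt2\,m$ & $m$ & $\le\sqrt2\,m$\\
Theorem~\ref{thm_main} & $m$ & $1$ & any number $>1$ & $1$\\
\hline\hline
\end{tabular}
\end{table}

The construction starts from the classical fact that the Hausdorff distance of two sets is the uniform distance of their distance functions. For convex sets it suffices to compare these functions on an enclosing surface, which has dimension $m-1$. We fold a box onto such a surface and restore convexity by adding a term that does not depend on $Y$. The graph of the resulting convex function of $m-1$ variables is then turned into an efficient frontier in $\R^m$.

Section~\ref{sec_pre} fixes the terminology. Section~\ref{sec_bounded} treats bounded projections and proves the lower bounds, and Section~\ref{sec_unbounded} treats unbounded projections. Section~\ref{sec_DLSW} carries the main result over to the solution concept of~\cite{DLSW21}.

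\section{Preliminaries}\label{sec_pre}
\subsection{Notation}

Throughout, $m\ge2$ and $\|\cdot\|$ is an arbitrary norm on $\R^m$. We write $B_\epsilon$ for its closed ball of radius $\epsilon$ around the origin, $B^*$ for the unit ball of the dual norm, and
\[
\gamma=\max\{\|u\|\mid\|u\|_\infty\le1\}.
\]
The norm is \emph{polyhedral} if its unit ball is a polytope. The unit vectors are $e^{(i)}$, and $\one$ is the vector of ones of the appropriate dimension. Inequalities between vectors hold componentwise. The boundary and the recession cone of a set $A$ are $\bd A$ and $A_\infty$, and $\epi f$ is the epigraph of a function $f$. The maps $\proj_y$ and $\proj_{x,y}$ keep the indicated components of a point.

For nonempty $V,W\subseteq\R^m$ we set
\[
d(u,V)=\inf_{v\in V}\|u-v\|,\qquad \ex(W,V)=\sup_{y\in W}d(y,V).
\]
If $V\subseteq W$, the excess $\ex(W,V)$ is the Hausdorff distance of the two sets. The triangle inequality gives
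\begin{align}\label{triangle}
d(u,V)\le d(u,W)+\ex(W,V)\quad\text{for all }u\in\R^m.
\end{align}

\subsection{Multi-Objective Convex Problems}

We use the notions of~\cite{LRU14,U18,KR22}. A multi-objective convex problem with $q$ objectives is
\[
\min\Gamma(\xi)\text{ with respect to }\le_{\R^q_+}\text{ subject to }\xi\in\mathcal X,
\]
where $\mathcal X$ is nonempty and convex and the components of $\Gamma$ are convex. Its \textbf{image} is $\Gamma[\mathcal X]$ and its \textbf{upper image} is the closed convex set $\mathcal G=\cl(\Gamma[\mathcal X]+\R^q_+)$. The problem is \textbf{bounded} if $\mathcal G$ lies in a translate of $\R^q_+$, in which case $\mathcal G_\infty=\R^q_+$. It is \textbf{self-bounded} if $\mathcal G\ne\R^q$ and $\mathcal G$ lies in a translate of $\mathcal G_\infty$.

A \textbf{minimizer} is a feasible point whose value is a minimal element of the image. A set $\bar X\subseteq\mathcal X$ is an \textbf{infimizer} if $\mathcal G=\cl\conv(\Gamma[\bar X]+\R^q_+)$.

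\begin{definition}
A nonempty finite set $\bar X\subseteq\mathcal X$ is a \textbf{finite $\epsilon$-infimizer} of a bounded or self-bounded problem if
\[
\mathcal G+\epsilon\one\subseteq\conv\Gamma[\bar X]+\mathcal G_\infty.
\]
It is a \textbf{finite $\epsilon$-solution} if, in addition, all its elements are minimizers.
\end{definition}

In~\cite{KR22} the shift is taken along a normalized direction $c$ with positive entries, namely $c=\one/\|\one\|$. This makes no difference here. The finite $\epsilon$-infimizers of $\Gamma$ for the direction $\one$ are exactly those of $\operatorname{diag}(c)\Gamma$ for the direction $c$, and the minimizers agree as well. Hence our results hold for any such $c$, with the same multipliers, after this rescaling of the objectives.

\section{Bounded Convex Projections}\label{sec_bounded}
\subsection{Definitions}

We always assume that $S$ is nonempty, and we follow~\cite{KR22}. Problem~\eqref{CP} is \textbf{bounded} if $Y$ is bounded. It is \textbf{self-bounded} if $Y\ne\R^m$ and $Y$ lies in the sum of a polytope and $(\cl Y)_\infty$.

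\begin{definition}
A set $\bar S\subseteq S$ is a \textbf{solution} of~\eqref{CP} if $Y\subseteq\cl\conv\proj_y[\bar S]$. A nonempty finite set $\bar S\subseteq S$ is a \textbf{finite $\epsilon$-solution} of a bounded or self-bounded problem~\eqref{CP} if
\[
Y\subseteq\conv\proj_y[\bar S]+(\cl Y)_\infty+B_\epsilon.
\]
\end{definition}

In this section~\eqref{CP} is bounded, so $(\cl Y)_\infty=\{0\}$. We fix $R>0$ with $Y\subseteq[-R,R]^m$. Such a number is obtained by minimizing and maximizing each coordinate of $y$ over $S$.

\subsection{An Associated Problem with $m$ Objectives}

Consider the pyramid and the box
\begin{align*}
T&=\{(u',u_m)\in\R^{m-1}\times\R\mid\|u'\|_\infty-2R\le u_m\le R\},\\
D&=[-3R,9R]\times[-3R,3R]^{m-2}\subseteq\R^{m-1},
\end{align*}
and note that $[-R,R]^m\subseteq T$. For $s\in\R^{m-1}$ and $y\in\R^m$ define
\begin{align*}
a(s)&=\|s\|_\infty,\qquad b(s)=\max\{s_1-3R,0\},\\
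\Phi(s)&=(s,-2R)+a(s)\,e^{(m)}-b(s)\,\big(2e^{(1)}+e^{(m)}\big),\\
g(y,s)&=\|\Phi(s)-y\|+\gamma\,a(s)+2\gamma\,b(s).
\end{align*}
Fix any $\Lambda\ge7\gamma m$. The problem that we associate with~\eqref{CP} is
\begin{align}\label{new}\tag{P}
\min\ \Lambda\begin{pmatrix}s\\-\trans{\one}s\end{pmatrix}+g(y,s)\one
\ \text{ w.r.t. }\le_{\R^m_+}\ \text{ s.t. }(x,y,s)\in S\times D.
\end{align}
We denote its objective by $\Gamma$. The linear part is the map of~\cite{LW16}, applied to the auxiliary variable $s$ instead of $y$. The term $\gamma a+2\gamma b$ is a control function for $\Phi$, a device borrowed from the theory of delta-convex mappings~\cite{VZ89}.

\begin{lemma}\label{lem_fold}
We have $\Phi[D]=\bd T$. The function $g$ is jointly convex, and it is $7\gamma$-Lipschitz in $s$ with respect to $\|\cdot\|_\infty$.
\end{lemma}
\begin{proof}
Let $s\in D$. If $s_1\le3R$, then $\Phi(s)=(s,\|s\|_\infty-2R)$. These points form the lateral boundary of $T$. If $s_1\ge3R$, then $a(s)=s_1$ and $\Phi(s)=(6R-s_1,s_2,\dots,s_{m-1},R)$. These points form the remaining facet of $T$.

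Writing the norm as a maximum over $B^*$, we see that $g(y,s)$ is the maximum over $w\in B^*$ of
\[
\trans w\big((s,-2R)-y\big)+(\gamma+w_m)\,a(s)+(2\gamma-2w_1-w_m)\,b(s).
\]
Here $|w_m|\le\|e^{(m)}\|\le\gamma$ and, since $m\ge2$, also $|2w_1+w_m|\le\|2e^{(1)}+e^{(m)}\|\le2\gamma$. So the coefficients of the convex $1$-Lipschitz functions $a$ and $b$ lie in $[0,2\gamma]$ and $[0,4\gamma]$, respectively. Each of the displayed functions is therefore jointly convex and $(\gamma+2\gamma+4\gamma)$-Lipschitz in $s$, and the same holds for their maximum.
\end{proof}

Thus~\eqref{new} is a multi-objective convex problem with a continuous objective and a bounded image. In particular it is bounded. Its feasible set is compact if $S$ is compact, and has interior points if $S$ has.

\subsubsection{Relation of Upper Images}

For a nonempty convex set $V\subseteq[-R,R]^m$, let $\mathcal U(V)$ be the upper image of~\eqref{new} when the constraint $(x,y)\in S$ is replaced by $y\in V$. The upper image of~\eqref{new} itself is $\mathcal U(Y)$. The map $\mathcal U$ preserves errors exactly.

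\begin{theorem}\label{thm_iso}
For all nonempty convex sets $V,W\subseteq[-R,R]^m$ and all $\epsilon\ge0$,
\[
\mathcal U(W)+\epsilon\one\subseteq\mathcal U(V)\quad\Longleftrightarrow\quad\ex(W,V)\le\epsilon.
\]
\end{theorem}

Two lemmas prepare the proof. The first says that the excess can be read off on the boundary of $T$. The second turns the graph of a Lipschitz function into an efficient frontier.

\begin{lemma}\label{lem_boundary}
Let $V,W\subseteq T$ be nonempty and convex, and let $\epsilon\ge0$. If $d(u,V)\le d(u,W)+\epsilon$ for all $u\in\bd T$, then $\ex(W,V)\le\epsilon$.
\end{lemma}
\begin{proof}
Let $y\in W$ with $\delta=d(y,V)>0$, and choose $v\in\cl V$ with $\|y-v\|=\delta$. Since $T$ is compact, $u=y+\lambda(y-v)$ lies in $\bd T$ for some $\lambda\ge0$. We have $y=(u+\lambda v)/(1+\lambda)$, so convexity of $d(\cdot,V)$ gives $d(u,V)\ge(1+\lambda)\delta$. Also $d(u,W)\le\|u-y\|=\lambda\delta$. Hence $\delta\le d(u,V)-d(u,W)\le\epsilon$.
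\end{proof}

\begin{lemma}\label{lem_graph}
Let $k\ge1$, $L>0$ and $\Lambda>kL$, and consider the linear bijection
\[
M:\R^k\times\R\to\R^{k+1},\qquad M(s,t)=\Lambda\begin{pmatrix}s\\-\trans{\one}s\end{pmatrix}+t\one.
\]
If $f:\R^k\to\R$ is $L$-Lipschitz with respect to $\|\cdot\|_\infty$, then $M[\epi f]+\R^{k+1}_+=M[\epi f]$, and every point $M(s,f(s))$ is a minimal element of $M[\epi f]$.
\end{lemma}
\begin{proof}
Let $M(h,\tau)\in\R^{k+1}_+\setminus\{0\}$. Its coordinates sum to $(k+1)\tau$, so $\tau>0$. The coordinates of $M(h,0)$ are at least $-\tau$ and sum to zero, so they lie in $[-\tau,k\tau]$. It follows that $L\|h\|_\infty\le Lk\tau/\Lambda<\tau$. Hence $t\ge f(s)$ implies $t+\tau>f(s+h)$. In other words, adding a nonzero element of $\R^{k+1}_+$ to a point of $M[\epi f]$ gives the image of a point strictly above the graph of $f$. This proves both claims.
\end{proof}

For~\eqref{new} we use $k=m-1$ and $L=7\gamma$, so that $\Gamma(x,y,s)=M(s,g(y,s))$. We put
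\[
f_V(s)=\inf_{y\in V}g(y,s)=d(\Phi(s),V)+\gamma\,a(s)+2\gamma\,b(s).
\]

\begin{proof}[Proof of Theorem~\ref{thm_iso}]
The function $f_V$ is $7\gamma$-Lipschitz on $\R^{m-1}$ by Lemma~\ref{lem_fold}. We have
\begin{align}\label{sandwich}
\{M(s,t)\mid s\in D,\ t\ge f_V(s)\}\subseteq\mathcal U(V)\subseteq M[\epi f_V].
\end{align}
The first inclusion holds because $\mathcal U(V)$ is closed and $M(0,1)=\one$. The second holds because $M[\epi f_V]$ is closed, contains $M(s,g(y,s))$ for $y\in V$, and is stable under addition of $\R^m_+$ by Lemma~\ref{lem_graph}. The same applies to $W$.

Suppose $\mathcal U(W)+\epsilon\one\subseteq\mathcal U(V)$. For $s\in D$, \eqref{sandwich} yields $M(s,f_W(s)+\epsilon)\in M[\epi f_V]$, that is, $d(\Phi(s),V)\le d(\Phi(s),W)+\epsilon$. As $\Phi[D]=\bd T$, Lemma~\ref{lem_boundary} gives $\ex(W,V)\le\epsilon$.

Suppose $\ex(W,V)\le\epsilon$. For $y\in W$ and $s\in D$, \eqref{triangle} gives $g(y,s)+\epsilon\ge f_V(s)$. So $M(s,g(y,s))+\epsilon\one\in\mathcal U(V)$ by~\eqref{sandwich}. Adding $\R^m_+$ and taking the closure completes the proof.
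\end{proof}

\subsubsection{Relation of Solutions}

We can now prove the main result.

\begin{theorem}\label{thm_main}
Let~\eqref{CP} be bounded and let $\epsilon>0$.
\begin{enumerate}
\item If $\bar X$ is a finite $\epsilon$-infimizer of~\eqref{new}, in particular if it is a finite $\epsilon$-solution, then $\proj_{x,y}[\bar X]$ is a finite $\epsilon$-solution of~\eqref{CP}.
\item Let $\bar S$ be a finite $\epsilon$-solution of~\eqref{CP}. Let $\epsilon'>\epsilon$, or let $\epsilon'=\epsilon$ and the norm be polyhedral. Then~\eqref{new} has a finite $\epsilon'$-infimizer $\bar X\subseteq(\conv\bar S)\times D$, which is constructed from $\bar S$ without further use of $S$. If $Y$ is closed, replacing the $(x,y)$-components of its points makes it a finite $\epsilon'$-solution.
\item If $\bar X$ is an infimizer of~\eqref{new}, then $\proj_{x,y}[\bar X]$ is a solution of~\eqref{CP}. If $\bar S$ is a solution of~\eqref{CP}, then $(\conv\bar S)\times D$ is an infimizer of~\eqref{new}.
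\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $V=\conv\proj_y[\bar X]$. The upper image $\mathcal U(V)$ contains $\Gamma[\bar X]$, so
\[
\mathcal U(Y)+\epsilon\one\subseteq\conv\Gamma[\bar X]+\R^m_+\subseteq\mathcal U(V).
\]
Theorem~\ref{thm_iso} gives $\ex(Y,V)\le\epsilon$. Since $V$ is compact, $Y\subseteq V+B_\epsilon$.

2. Let $V=\conv\proj_y[\bar S]$. We choose a finite set $E\subseteq D$ such that every $s\in D$ is a convex combination $\sum_i\lambda_is^{(i)}$ of points of $E$ with
\begin{align}\label{grid}
\sum_i\lambda_if_V(s^{(i)})\le f_V(s)+\epsilon'-\epsilon.
\end{align}
If $\epsilon'>\epsilon$, take the vertices of a subdivision of $D$ into boxes with sides at most $(\epsilon'-\epsilon)/(7\gamma)$. If the norm is polyhedral, then $f_V$ is a polyhedral convex function, and we take the $s$-components of the vertices of $\epi f_V\cap(D\times\R)$.

For $s\in E$ choose $(x_s,y_s)\in\conv\bar S$ such that $y_s$ is a point of $V$ nearest to $\Phi(s)$. Let $\bar X=\{(x_s,y_s,s)\mid s\in E\}$, so that $\Gamma[\bar X]=\{M(s,f_V(s))\mid s\in E\}$. For any $(x,y,s)\in S\times D$ we have $g(y,s)+\epsilon\ge f_V(s)$ by~\eqref{triangle}. Together with~\eqref{grid} this gives
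\[
\Gamma(x,y,s)+\epsilon'\one\ge\sum_i\lambda_iM\big(s^{(i)},f_V(s^{(i)})\big)\in\conv\Gamma[\bar X].
\]
As $\conv\Gamma[\bar X]+\R^m_+$ is closed, $\bar X$ is a finite $\epsilon'$-infimizer.

If $Y$ is closed, replace $(x_s,y_s)$ by a point of $S$ whose $y$-component is nearest to $\Phi(s)$ in $Y$. The objective value becomes $M(s,f_Y(s))\le M(s,f_V(s))$. By Lemma~\ref{lem_graph} it is minimal in $M[\epi f_Y]$, which contains the image of~\eqref{new}.

3. For an infimizer $\bar X$ and $V=\conv\proj_y[\bar X]$ we get $\mathcal U(Y)\subseteq\mathcal U(V)$ as in part~1. Theorem~\ref{thm_iso} with $\epsilon=0$ gives $Y\subseteq\cl V$. For a solution $\bar S$ and $V=\conv\proj_y[\bar S]$, the same theorem gives $\mathcal U(Y)=\mathcal U(V)$, which is the second claim.
\end{proof}

Part~2 uses convex combinations of the points of $\bar S$. This freedom would not reduce the multipliers of~\eqref{old}, whose objective is linear. It can, however, make $\bar X$ much larger than $\bar S$. The next construction is less explicit, but it only repeats each point of $\bar S$ a fixed number of times.

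\begin{theorem}\label{thm_linear}
Let the norm be polyhedral. There are a polytope $Z\subseteq\R^m\times\R^m$ and affine maps $z_1,\dots,z_N:\R^m\to\R^m$, depending only on the norm and on $R$, such that for every $S$ with $Y\subseteq[-R,R]^m$ the problem
\begin{align}\label{lin}
\min z\ \text{ w.r.t. }\le_{\R^m_+}\ \text{ s.t. }(x,y)\in S,\ (y,z)\in Z
\end{align}
has the following properties.
\begin{enumerate}
\item If $\bar X$ is a finite $\epsilon$-infimizer of~\eqref{lin}, then $\proj_{x,y}[\bar X]$ is a finite $\epsilon$-solution of~\eqref{CP}.
\item A set $\bar S\subseteq S$ is a finite $\epsilon$-solution of~\eqref{CP} if and only if $\{(x,y,z_j(y))\mid(x,y)\in\bar S,\ 1\le j\le N\}$ is a finite $\epsilon$-infimizer of~\eqref{lin}.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Delta=\{w\in\R^m_+\mid\trans\one w=1\}$. Triangulate $\bd B^*$ into $(m-1)$-simplices. Take a triangulation of $\Delta$ that contains equally many pairwise disjoint $(m-1)$-simplices. Map their vertices to the vertices of the corresponding simplices of $\bd B^*$, map all other vertices to $0$, and extend affinely. This gives a continuous piecewise affine map $h$ with
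\begin{align}\label{onto}
\bd B^*\subseteq h[\Delta]\subseteq B^*.
\end{align}
Let $\ell_1,\dots,\ell_r$ be linear forms whose zero sets in the affine hull of $\Delta$ are the distinct hyperplanes spanned by the $(m-2)$-faces of the triangulation. They cut $\Delta$ into cells $\Delta_1,\dots,\Delta_N$ of dimension $m-1$, and $h$ is affine on each cell. Put
\[
\varphi(y,w)=\trans{h(w)}y-\chi(w),\qquad\chi(w)=C\sum_{i=1}^r|\ell_i(w)|.
\]

We claim that for large $C$ the function $\varphi(y,\cdot)$ is concave for all $y\in[-R,R]^m$. Consider two cells with a common facet in $\{\ell_i=0\}$. By continuity, the affine formula for $h$ on the side $\ell_i>0$ minus the one on the other side equals $\ell_i(w)\theta$ for some $\theta\in\R^m$. For $\varphi(y,\cdot)$ this difference is $(\trans\theta y-2C)\ell_i(w)$. Choose $C$ with $2C\ge R\|\theta\|_1$ for all of the finitely many vectors $\theta$. Then the slope of $\varphi(y,\cdot)$ along a segment cannot increase where the segment crosses a single hyperplane. Segments that cross the hyperplanes one at a time are dense, so the claim follows by continuity.

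On $\Delta_j$ we can write $\varphi(y,w)=\trans wz_j(y)$ with $z_j$ affine, because $\trans\one w=1$. Concavity gives $\varphi(y,w)=\min_j\trans wz_j(y)$ on $[-R,R]^m\times\Delta$. Define the polytope
\[
Z=\conv\{(y,z_j(y))\mid y\in[-R,R]^m,\ 1\le j\le N\}.
\]
Since $\varphi$ is affine in $y$, we have $\trans wz\ge\varphi(y,w)$ for all $(y,z)\in Z$ and $w\in\Delta$.

Write $\sigma_A(w)=\inf_{u\in A}\trans wu$. By the above, the upper image $\mathcal G$ of~\eqref{lin} satisfies $\sigma_{\mathcal G}(w)=\sigma_Y(h(w))-\chi(w)$ on $\Delta$. Let $\bar X$ be a nonempty finite feasible set, let $A$ be the set of its $z$-components, and let $V=\conv\proj_y[\bar X]$. Then $\sigma_A(w)\ge\sigma_V(h(w))-\chi(w)$, with equality if $\bar X$ has the form given in part~2. Therefore
\[
\max_{w\in\Delta}\big(\sigma_A(w)-\sigma_{\mathcal G}(w)\big)\ge\max_{v\in h[\Delta]}\big(\sigma_V(v)-\sigma_Y(v)\big)=\ex(Y,V),
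\]
again with equality in that case. The last identity follows from~\eqref{onto}, positive homogeneity, and the formula $d(y,V)=\max_{v\in B^*}(\sigma_V(v)-\trans vy)$. By separation, $\bar X$ is a finite $\epsilon$-infimizer exactly when the left-hand side is at most $\epsilon$. Both parts follow.
\end{proof}

For an arbitrary norm and $\eta>0$, one can apply Theorem~\ref{thm_linear} to a polyhedral norm between $\|\cdot\|$ and $(1+\eta)\|\cdot\|$. This gives the multipliers $1$ and $1+\eta$, with $N$ independent of $S$ and $\epsilon$.

\subsection{An Example and Lower Bounds}

\begin{example}
Let $m=2$, $R=2$ and $\bar S=\{0\}$. We compare the segment $Y^+=\conv\{0,(2,-1)\}$, which is used in~\cite{KR22} to prove sharpness, with $Y^-=-Y^+$. In both cases the error of $\bar S$ in~\eqref{CP} is $\|(2,-1)\|$. Problem~\eqref{old} maps the two end points to $(2,-1,-1)$ and $(-2,1,1)$, so it needs a shift by $\one$ for $Y^+$ and by $2\cdot\one$ for $Y^-$. For~\eqref{new}, the largest gap $f_{\{0\}}-f_{Y^\pm}$ equals $\|(2,-1)\|$ in both cases. It is attained where the extended segment leaves $T$, namely at $\Phi(8/3)=(8/3,-4/3)$ and at $\Phi(16)=(-4,2)$.
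\end{example}

We now show that no further objective can be saved. The next statement allows any feasible set and any method of converting solutions. As in all the reductions above, the multi-objective problem does not depend on $\epsilon$.

\begin{theorem}\label{thm_number}
Let $Y$ be the Euclidean unit ball of $\R^m$, and consider a multi-objective convex problem with $q$ objectives and bounded image. Suppose there are constants $\kappa$ and $N$ such that, for all $\epsilon>0$, every finite $\epsilon$-infimizer with $k$ points yields a finite $\kappa\epsilon$-solution of~\eqref{CP} with at most $Nk$ points. Then $q\ge m$.
\end{theorem}
\begin{proof}
All distances may be taken to be Euclidean, since this only changes $\kappa$. We use the theorem of Bronshtein and Ivanov~\cite{BI75}: for a nonempty compact convex set in $\R^q$ and $\epsilon\to0$, there are polytopes with $O(\epsilon^{-(q-1)/2})$ vertices within Hausdorff distance $\epsilon$ of the set.

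Let $\Gamma$ and $\mathcal X$ denote the data of the given problem, and take such a polytope within distance $\epsilon/3$ of $\cl\conv\Gamma[\mathcal X]$. Move each vertex by at most $2\epsilon/3$ to a point $z^{(i)}\in\conv\Gamma[\mathcal X]$. By convexity there are $\xi^{(i)}\in\mathcal X$ with $\Gamma(\xi^{(i)})\le z^{(i)}$. Every point of $\Gamma[\mathcal X]$ is within distance $\epsilon$ of the convex hull of the $z^{(i)}$, so the $\xi^{(i)}$ form a finite $\epsilon$-infimizer. Hence~\eqref{CP} has a finite $\kappa\epsilon$-solution $\bar S$ with $O(\epsilon^{-(q-1)/2})$ points.

For every unit vector $u$ there is $v\in\proj_y[\bar S]$ with $\trans uv\ge1-\kappa\epsilon$. Since $\|v\|_2\le1$, this gives $\|u-v\|_2^2\le2\kappa\epsilon$. Covering the unit sphere of $\R^m$ by balls of radius $\sqrt{2\kappa\epsilon}$ takes at least a positive constant times $\epsilon^{-(m-1)/2}$ balls. Letting $\epsilon\to0$ gives $q\ge m$.
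\end{proof}

If $\mathcal X$ is compact and $\Gamma$ is continuous, the points $\xi^{(i)}$ can be chosen to be minimizers. The hypothesis is then needed for finite $\epsilon$-solutions only.

Next we ask what can be achieved in the format of~\eqref{old}, that is, by a problem
\begin{align}\label{plain}
\min F(y)\ \text{ w.r.t. }\le_{\R^q_+}\ \text{ s.t. }(x,y)\in S,
\end{align}
where $F:(-R,R)^m\to\R^q$ has convex components and does not depend on $S$. We say that $F$ \emph{has multipliers} $\alpha,\beta>0$ if the following holds whenever $\cl Y\subseteq(-R,R)^m$ and $\epsilon>0$. Each finite $\epsilon$-solution of~\eqref{CP} is a finite $\alpha\epsilon$-infimizer of~\eqref{plain}, and each finite $\epsilon$-infimizer of~\eqref{plain} is a finite $\beta\epsilon$-solution of~\eqref{CP}.

The lower bound below comes from the classical fact that a simplex has Minkowski asymmetry $m$. The upper bound adapts the familiar simplex built from a Hadamard matrix, see e.g.~\cite{NU17}. We use the Hartley matrix instead, since it exists in every dimension.

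\begin{theorem}\label{thm_noaux}
\begin{enumerate}
\item If $F$ has multipliers $\alpha,\beta$, then $q\ge m+1$. If $q=m+1$, then $\alpha\beta\ge m$.
\item For each $p$-norm there is a linear map $F:\R^m\to\R^{m+1}$ with multipliers satisfying $\alpha\beta\le2^{|1/2-1/p|}m$, for which every feasible point of~\eqref{plain} is a minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Convex functions are differentiable almost everywhere, so $F$ has a Jacobian $A$ at some point $y^{(0)}$. Put $\mu(u)=\max\{0,-(Au)_1,\dots,-(Au)_q\}$. For $u\ne0$ and small $t>0$, let $Y$ be the segment from $y^{(0)}$ to $y^{(0)}+tu$, let $S=\{0\}\times Y$, and let $\bar S=\{(0,y^{(0)})\}$. The least tolerance of $\bar S$ is $t\|u\|$ in~\eqref{CP}, and in~\eqref{plain} it is
\[
\max_{0\le\tau\le t}\ \max_i\big(F_i(y^{(0)})-F_i(y^{(0)}+\tau u)\big)=t\mu(u)+o(t).
\]
Letting $t\to0$ gives $\mu(u)\le\alpha\|u\|$ and $\|u\|\le\beta\mu(u)$.

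Thus $Au\ge0$ only for $u=0$. So $A$ is injective and not surjective, and $q\ge m+1$. If $q=m+1$, the range of $A$ is a hyperplane that meets $\R^{m+1}_+$ only at the origin. It therefore has a normal vector $w$ with positive entries and $\trans\one w=1$. Choose $i$ with $w_i\le1/(m+1)$, and choose $u$ with $Au=e^{(i)}/w_i-\one$. Then $\mu(u)=1$ and
\[
m\le1/w_i-1=\mu(-u)\le\alpha\|u\|\le\alpha\beta.
\]

2. For $j=0,\dots,m$ define $v^{(j)}\in\R^m$ by
\[
v^{(j)}_k=\cos\frac{2\pi jk}{m+1}+\sin\frac{2\pi jk}{m+1},\qquad k=1,\dots,m.
\]
Summing the identity $(\cos\phi+\sin\phi)(\cos\psi+\sin\psi)=\cos(\phi-\psi)+\sin(\phi+\psi)$ over $k$ gives $\langle v^{(i)},v^{(j)}\rangle=(m+1)\delta_{ij}-1$. In particular, the $v^{(j)}$ span $\R^m$ and sum to zero.

Let $F(y)=(\langle v^{(j)},y\rangle)_{j=0}^m$. This is a bijection onto the hyperplane orthogonal to $\one$, so every feasible point is a minimizer. Also $\Sigma=\{u\mid F(u)+\one\ge0\}$ equals $\conv\{v^{(0)},\dots,v^{(m)}\}$. A nonempty finite set $\bar S\subseteq S$ is a finite $\epsilon$-infimizer of~\eqref{plain} exactly when $Y\subseteq\conv\proj_y[\bar S]+\epsilon\Sigma$.

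Let $p'$ be the conjugate exponent, $\alpha=\max_j\|v^{(j)}\|_{p'}$ and $\beta=\max_j\|v^{(j)}\|_p$. Then $B_1\subseteq\alpha\Sigma$ and $\Sigma\subseteq B_\beta$, so $F$ has these multipliers. Finally, $\|v^{(j)}\|_2^2=m$ and $\|v^{(j)}\|_\infty\le\sqrt2$. Hence $\|v^{(j)}\|_r\le m^{1/r}$ for $r\le2$, and $\|v^{(j)}\|_r\le2^{1/2-1/r}m^{1/r}$ for $r\ge2$. Multiplying the bounds for $r=p$ and $r=p'$ proves the claim.
\end{proof}

We have $\underline\kappa\,\overline\kappa=m(m^{p-1}+1-1/m)^{1/p}\ge\frac32m$. So part~2 already improves on~\eqref{old} for all $m\ge2$ and all $p$, while part~1 shows that Theorem~\ref{thm_main} is out of reach in this format.

\section{Unbounded Convex Projections}\label{sec_unbounded}
\subsection{The Self-Bounded Case}

An unbounded set $Y$ cannot be enclosed in a pyramid, so we record its distance function on all of $\R^m$. Let $M$ now be the map of Lemma~\ref{lem_graph} with $k=m$, $L=\gamma$ and $\Lambda=\gamma(m+1)$, and consider
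\begin{align}\label{self}
\min M(u,\|u-y\|)\ \text{ w.r.t. }\le_{\R^{m+1}_+}\ \text{ s.t. }(x,y,u)\in S\times\R^m.
\end{align}

\begin{theorem}\label{thm_self}
Let~\eqref{CP} be self-bounded. Then~\eqref{self} is self-bounded, and the following holds for every $\epsilon>0$.
\begin{enumerate}
\item If $\bar X$ is a finite $\epsilon$-infimizer of~\eqref{self}, then $\proj_{x,y}[\bar X]$ is a finite $\epsilon$-solution of~\eqref{CP}.
\item A set $\bar S\subseteq S$ is a finite $\epsilon$-solution of~\eqref{CP} if and only if $\{(x,y,y)\mid(x,y)\in\bar S\}$ is a finite $\epsilon$-solution of~\eqref{self}.
\end{enumerate}
\end{theorem}
\begin{proof}
Distance functions are $\gamma$-Lipschitz with respect to $\|\cdot\|_\infty$. As in~\eqref{sandwich}, the upper image of~\eqref{self} is $\mathcal G=M[\epi d(\cdot,Y)]$. Let $K=(\cl Y)_\infty$. The set $\cl Y$ contains a translate of $K$ and lies within bounded distance of $K$, so $d(\cdot,Y)-d(\cdot,K)$ is bounded. Thus $\mathcal G$ lies between two translates of the closed convex cone $M[\epi d(\cdot,K)]\ne\R^{m+1}$. This cone is therefore $\mathcal G_\infty$, and~\eqref{self} is self-bounded.

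Let $\bar X$ be a nonempty finite feasible set with image $A$, and let $V=\conv\proj_y[\bar X]$. Since $M(u,\|u-y\|)\in M(y,0)+\mathcal G_\infty$, we have
\[
\conv A+\mathcal G_\infty\subseteq M[V\times\{0\}]+\mathcal G_\infty=M[\epi d(\cdot,V+K)],
\]
with equality if $u=y$ for all points of $\bar X$. The right-hand side contains $\mathcal G+\epsilon\one$ if and only if $d(\cdot,V+K)\le d(\cdot,Y)+\epsilon$. By~\eqref{triangle}, and because $V+K$ is closed, this is equivalent to $Y\subseteq V+K+B_\epsilon$. Finally, each feasible point $(x,y,y)$ has the value $M(y,d(y,Y))$ and is a minimizer by Lemma~\ref{lem_graph}.
\end{proof}

We do not know whether $m$ objectives suffice for this solution concept.

\subsection{The General Case}

Without self-boundedness, no set $\conv\proj_y[\bar S]+(\cl Y)_\infty$ with $\bar S$ finite is at finite Hausdorff distance from $Y\ne\R^m$. We therefore use the homogeneous error of D\"orfler and L\"ohne~\cite{DL23}, which was brought to vector optimization in~\cite{DKL26}. In this subsection the norm is Euclidean.

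For a nonempty convex set $V$ let $\hom V=\cl\cone(V\times\{1\})$. Let $d_{\hom}(V,Y)$ be the Hausdorff distance between the intersections of $\hom V$ and $\hom Y$ with the unit ball of $\R^{m+1}$. We call a nonempty finite set $\bar S\subseteq S$ a \textbf{homogeneous $\delta$-solution} of~\eqref{CP} if $d_{\hom}(\conv\proj_y[\bar S],Y)\le\delta$.

After a translation we may assume $(0,0)\in S$. Define
\[
\hat S=\{(\hat x,\lambda,\hat y)\mid\lambda>0,\ (\hat x,\hat y)\in\lambda S,\ \lambda+\|\hat y\|\le1\},\qquad\rho(y)=\frac{y}{1+\|y\|}.
\]
The set $\hat S$ is convex. For every convex set $V$ containing $0$ we have
\begin{align}\label{radial}
\rho[V]=\{\hat y\mid\exists\lambda>0:\ \hat y\in\lambda V,\ \lambda+\|\hat y\|\le1\}.
\end{align}
Indeed, $\rho(y)$ arises from $\lambda=1/(1+\|y\|)$. Conversely, a point $\hat y=\lambda y$ of the right-hand side equals $\rho(ty)$ with $t=\lambda/(1-\|\hat y\|)\le1$. Hence $\rho[V]$ is convex, and the projection of $\hat S$ onto its $\hat y$-component is $\rho[Y]\subseteq[-1,1]^m$.

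Let $(\hat{\mathrm P})$ be problem~\eqref{new} for $\hat S$ and $R=1$. It has $m$ objectives and a bounded image, and it uses no information on the recession cone of $Y$.

\begin{theorem}\label{thm_hom}
Let $S$ be any convex set containing $(0,0)$.
\begin{enumerate}
\item If $\bar X$ is a finite $\epsilon$-infimizer of $(\hat{\mathrm P})$, then
\[
\bar S=\{(0,0)\}\cup\{(\hat x,\hat y)/\lambda\mid(\hat x,\lambda,\hat y,s)\in\bar X\}
\]
is a homogeneous $2\epsilon$-solution of~\eqref{CP}.
\item Let $\bar S\ni(0,0)$ be a homogeneous $\delta$-solution of~\eqref{CP} with $\delta\le1$. For every $\epsilon>\arcsin\delta$, problem $(\hat{\mathrm P})$ has a finite $\epsilon$-infimizer whose points satisfy $(\hat x,\hat y)/\lambda\in\conv\bar S$.
\end{enumerate}
\end{theorem}

The proof rests on a comparison of the two errors.

\begin{lemma}\label{lem_hom}
If $V$ is convex and $0\in V\subseteq Y$, then
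\[
\ex(\rho[Y],\rho[V])\le\arcsin d_{\hom}(V,Y)\le2\ex(\rho[Y],\rho[V]).
\]
\end{lemma}
\begin{proof}
Let $J(y)=(y,1)/\|(y,1)\|$. The map $J\circ\rho^{-1}$ is a bijection from the open unit ball onto the open upper hemisphere. It sends $r\omega$, where $\|\omega\|=1$, to $(\omega\sin\theta,\cos\theta)$, where $\tan\theta=r/(1-r)$. With $\nu=r^2+(1-r)^2\in[\frac12,1]$, its radial and tangential stretch factors are $d\theta/dr=1/\nu$ and $\sin\theta/r=1/\sqrt\nu$. Both lie in $[1,2]$. The ball is convex and the hemisphere is geodesically convex, so comparing the lengths of shortest paths gives
\begin{align}\label{angle}
\|\rho(y)-\rho(v)\|\le\angle(J(y),J(v))\le2\|\rho(y)-\rho(v)\|.
\end{align}

Let $\vartheta=\sup_{y\in Y}\inf_{v\in V}\angle(J(y),J(v))$. As $0\in V$, we have $\vartheta\le\pi/2$. The sets of unit vectors in $\hom Y$ and $\hom V$ are $\cl J[Y]$ and $\cl J[V]$. A unit vector at angle $\phi\le\pi/2$ from a closed convex cone has distance $\sin\phi$ from it, and the nearest point lies in the unit ball. By positive homogeneity, $d_{\hom}(V,Y)=\sin\vartheta$. The claim now follows from~\eqref{angle}.
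\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hom}]
In both parts let $V=\conv\proj_y[\bar S]$.

1. By~\eqref{radial}, the convex set $\rho[V]$ contains the $\hat y$-components of $\bar X$. Theorem~\ref{thm_main}~(1) gives $\ex(\rho[Y],\rho[V])\le\epsilon$, and Lemma~\ref{lem_hom} gives $d_{\hom}(V,Y)\le2\epsilon$.

2. Let $\eta=(\epsilon-\arcsin\delta)/2$. Choose finitely many points $(x,y)\in\conv\bar S$ such that each point of $\rho[V]$ is within distance $\eta$ of one of the $\rho(y)$. With $\lambda=1/(1+\|y\|)$, the points $(\lambda x,\lambda,\lambda y)$ lie in $\hat S$. By Lemma~\ref{lem_hom} they form a finite $(\epsilon-\eta)$-solution of the projection of $\hat S$. Now apply Theorem~\ref{thm_main}~(2), and note that the condition $(\hat x,\hat y)\in\lambda\conv\bar S$ is preserved by convex combinations.
\end{proof}

\section{The Hausdorff Solution Concept of~\cite{DLSW21}}\label{sec_DLSW}

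In~\cite{DLSW21}, a nonempty finite feasible set of a bounded problem is accepted if the convex hull of its image, plus the ordering cone, is within Hausdorff distance $\epsilon$ of the upper image. We call such a set a \emph{Hausdorff $\epsilon$-infimizer}. For~\eqref{old} and this concept, \cite[Section 5]{KR22} gives the multiplier $(m^{p-1}+1)^{1/p}$ in each direction, see also~\cite{LZS21}. For~\eqref{new} the loss can be made arbitrarily small.

\begin{proposition}
Let~\eqref{CP} be bounded, let $\|\cdot\|$ be a $p$-norm, and let $\eta\in(0,1]$. Consider~\eqref{new} with $\Lambda=7\gamma(m+1)/\eta$ and with its objective divided by $\|\one\|$.
\begin{enumerate}
\item If $\bar X$ is a Hausdorff $\epsilon$-infimizer, then $\proj_{x,y}[\bar X]$ is a finite $(1+\eta)\epsilon$-solution of~\eqref{CP}.
\item The set $\bar X$ of Theorem~\ref{thm_main}~(2) is a Hausdorff $\epsilon'$-infimizer.
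\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $M$ be the map used for~\eqref{new}, let $V=\conv\proj_y[\bar X]$, and fix $s\in D$. By~\eqref{sandwich} and the hypothesis, there is $(s',t')\in\epi f_V$ such that $z=M(s'-s,t'-f_Y(s))$ satisfies $\|z\|\le\epsilon\|\one\|$. H\"older's inequality gives $|t'-f_Y(s)|=|\trans\one z|/m\le\epsilon$. Consequently $\Lambda\|s'-s\|_\infty\le\|z\|_\infty+\epsilon\le(m+1)\epsilon$, and
\[
f_V(s)\le t'+7\gamma\|s'-s\|_\infty\le f_Y(s)+(1+\eta)\epsilon.
\]
Since $\Phi[D]=\bd T$, Lemma~\ref{lem_boundary} yields $\ex(Y,V)\le(1+\eta)\epsilon$.

2. After the division, the shift $\epsilon'\one$ becomes a vector of norm $\epsilon'$.
\end{proof}

\end{document}
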